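\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\mix}{\mathrm{mix}}

\title{Sharp Regret Bounds for Composing\\ Maximum Entropy Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum entropy policies trained on separate tasks can be combined by averaging their soft Q-functions. Haarnoja et al.\ bounded the regret of the resulting policy by accumulated divergences between the constituents. However, their bound can grow without limit on problems whose regret stays small, and it does not tell us whether averaging is a good rule. In this paper, we determine the worst case of averaging exactly and give a rule whose worst case is exponentially smaller. Both are governed by one number $L$, which measures the conflict between the rewards on the scale of returns. First, we prove a bound that improves on that of Haarnoja et al.\ at every state and action and never exceeds $e^L-1-L$, whatever the dynamics, horizon and number of tasks. This value is the exact worst case, and it remains so after any fixed number of rounds of divergence correction. Second, we show that a log-sum-exp of the same Q-functions has regret at most $e^{-L}-1+L$ on the same averaged reward. At every discount factor, our guarantee for this rule is within a factor of four of the best possible without knowledge of the dynamics. For deterministic episodic tasks, the rule is exactly minimax optimal.
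\end{abstract}

\section{INTRODUCTION}

An agent that has learned several skills should be able to pursue their objectives together without training again. Maximum entropy reinforcement learning offers a simple way to do so: average the soft Q-functions of the skills and act with the Boltzmann policy of the average. Haarnoja et al.~\cite{haarnoja2018} introduced this \emph{additive composition}, demonstrated it on a robot, and bounded its regret on the averaged reward. Later work extended their bound to other compositions~\cite{adamczykUAI} and identified the exact error of the averaged Q-function~\cite{hunt2019}. These results are stated through solutions of further Bellman equations, which depend on the dynamics. How much can additive composition lose if we know only the range of the rewards, and could another rule lose less?

The answer rests on two observations. First, the sign of a Bellman residual matters. If a Q-function is within $x$ of optimal and its residual has constant sign, then its policy loses at most $e^x-1-x$ when the Q-function is optimistic, but at most $e^{-x}-1+x$ when it is pessimistic. An optimistic agent can keep postponing a choice between incompatible goals, and it pays for every postponement. Second, the average of the constituent Q-functions is optimistic, whereas their log-sum-exp, lowered by a constant $L$ that can be read off the rewards, is pessimistic. The two differ by at most $L$.

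The main contribution of this paper is a sharp worst-case analysis of composition built on these observations. Theorem~\ref{thm:add} strengthens the main theorem of~\cite{haarnoja2018} pointwise and shows that the worst-case regret of additive composition is exactly $e^L-1-L$. This is of fourth order in the difference between the rewards when that difference is small, and exponential in it when it is large. Theorem~\ref{thm:lse} gives a closed-form rule whose regret is at most linear in $L$, together with a lower bound for all composition rules that matches it up to a universal constant. Theorem~\ref{thm:epi} finds the exact minimax regret for deterministic episodic tasks. Thus log-sum-exp composition, which is usually associated with solving one task \emph{or} another, is in the worst case also the better way to solve them together.

\section{RELATED WORK}

The closest work concerns the error of additive composition. Haarnoja et al.~\cite{haarnoja2018} bound the regret by the value $D^*$ of an auxiliary problem, which we recall in Section~\ref{sec:base}. Adamczyk et al.~\cite{adamczykUAI} prove bounds of the same form for convex and concave compositions, and our comparison of a convex function of the Q-values with its backup follows their pattern. Bounds on the optimal Q-function from the extreme Bellman residuals of an arbitrary estimate appear in~\cite{adamczykDS}. Hunt et al.~\cite{hunt2019} show that the error of the averaged Q-function solves a soft Bellman equation, a result generalized in~\cite{adamczykAAAI}. Solving that equation recovers the optimal policy, but requires a model or transition data. Hunt et al.\ also observe in experiments that additive composition can fail to commit to either of two incompatible goals. Our worst-case example is a quantitative form of that failure.

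Log-sum-exp composition is due to Todorov~\cite{todorov2009} and was developed for entropy-regularized learning by van Niekerk et al.~\cite{niekerk2019}. In their settings, it exactly solves the task whose terminal reward is the log-sum-exp of the constituent rewards. We apply it to the \emph{averaged} reward, under arbitrary dynamics. Acting on a lower bound built from solved tasks is also the idea behind generalized policy improvement~\cite{barreto2017,hunt2019}, which uses the values of the old policies on the new task. Our rule does not need those values.

Additive composition also appears in language modeling, where reward-specific models are combined during decoding~\cite{shi2024}. Kurennoy et al.~\cite{kurennoy2026} show that, on a fixed tree of responses, its error is $C\delta^4+O(|\delta|^5)$ as the separation $\delta$ of the policies tends to zero, with $C$ depending on the instance. They reduce the error using additional rollouts. Our fourth-order bound is nonasymptotic, is uniform over horizons and stochastic dynamics, and has the best constant.

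Finally, the second-order dependence of regularized regret on errors in Q-values is familiar from the analysis of soft policy iteration~\cite{cen2022} and of plug-in estimation~\cite{liu2026}. The form that we need, Lemma~\ref{lem:sign}, comes from an exponential change of variables in the spirit of Khas'minskii's lemma~\cite{khasminskii1959}. To our knowledge, prior work gives neither the worst-case regret of additive composition for a given range of rewards nor a lower bound that applies to all composition rules.

\section{PRELIMINARIES}

In this section, we fix notation, review soft Bellman backups, and state the results with which we compare.

\subsection{Notation}
We consider a Markov decision process with state space $\mathcal S$, action space $\mathcal A$, transition kernel $p$ and discount $\gamma\in(0,1)$. The action space carries a finite nonzero measure $da$, such as counting measure on a finite set or Lebesgue measure on a box. Rewards and Q-functions are bounded and measurable. We write $Pv(s,a)=\E_{s'\sim p(\cdot|s,a)}[v(s')]$. Inequalities between functions hold pointwise.

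\subsection{Maximum Entropy Reinforcement Learning}
The soft values of a policy $\pi$ for a reward $r$ are
\[
V^\pi(s)=\E_\pi\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\alpha\log\pi(a_t|s_t)\big)\,\Big|\,s_0=s\Big],
\qquad Q^\pi=r+\gamma PV^\pi .
\]
We set $\alpha=1$. For another temperature, divide the rewards by $\alpha$ and multiply our regret bounds by $\alpha$. For any function $Q$, define
\[
V_Q(s)=\log\int_{\mathcal A}e^{Q(s,a)}da,\qquad
\pi_Q(a|s)=e^{Q(s,a)-V_Q(s)},\qquad
\T Q=r+\gamma PV_Q .
\]
The soft Bellman backup $\T$ is monotone and is a $\gamma$-contraction in the supremum norm. Its fixed point is the optimal Q-function $Q^*$, and $\pi_{Q^*}$ is optimal, with value $V^*=V_{Q^*}$~\cite{haarnoja2017}. In particular, $\T Q\le Q$ implies $Q^*\le Q$, and $\T Q\ge Q$ implies $Q^*\ge Q$.

\subsection{Baselines}\label{sec:base}
Suppose that $K$ tasks with common dynamics and rewards $\br=(r_1,\dots,r_K)$ have been solved. Denote their optimal policies by $\pi_i^*$, and put $\bQ=(Q_1^*,\dots,Q_K^*)$ and $\bV=(V_1^*,\dots,V_K^*)$. Given positive weights $w_i$ with sum one, the compound task has reward $r_\CC=w\cdot\br$. From now on $\T$ is the backup for $r_\CC$, and the \emph{regret} of a policy is
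\[
\Reg^\pi(s)=V_\CC^*(s)-V_\CC^\pi(s),\qquad\text{so that}\qquad Q_\CC^*-Q_\CC^\pi=\gamma P\Reg^\pi .
\]

\subsubsection{Additive Composition}
Let $Q_\Sigma=w\cdot\bQ$, and let $V_\Sigma=V_{Q_\Sigma}$ and $\pi_\Sigma=\pi_{Q_\Sigma}$. The \emph{divergence} of the constituent policies is
\begin{equation}\label{eq:g}
g(s)=-\log\int_{\mathcal A}\prod_i\pi_i^*(a|s)^{w_i}\,da=w\cdot\bV(s)-V_\Sigma(s),
\end{equation}
which is nonnegative by H\"older's inequality. For two equally weighted tasks, $g$ is half the R\'enyi divergence of order $1/2$. In that case, Theorem~1 of~\cite{haarnoja2018} gives $Q_\CC^{\pi_\Sigma}\ge Q_\CC^*-D^*$, where
\begin{equation}\label{eq:old}
C^*=\gamma P\Big[g+\sup_{a}C^*(\cdot,a)\Big],\qquad
D^*=\gamma P\,\E_{a\sim\pi_\Sigma}\big[C^*(\cdot,a)+D^*(\cdot,a)\big].
\end{equation}
The statement in~\cite{haarnoja2018} has $2g$ in place of $g$, but its proof gives the stronger version~\eqref{eq:old}. We compare with the stronger version, and use~\eqref{eq:old} to define $D^*$ for all $K$ and $w$.

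\subsubsection{Divergence Correction}
Hunt et al.~\cite[Theorem~3.2]{hunt2019} compute $Q_\Sigma-Q_\CC^*$ by a fixed point iteration. Started from zero, $n$ rounds of their iteration give the corrected Q-function $\T^nQ_\Sigma$.

\section{COMPOSITIONALITY OF MAXIMUM ENTROPY POLICIES}

We first define the quantity that controls composition. We then bound the regret of the additive rule, and compare it with the best that any rule can do.

\subsection{Conflict Between Multiple Objectives}
For $z\in\mathbb R^K$, let
\[
\Delta(z)=\log\sum_iw_ie^{z_i}-w\cdot z .
\]
This function is convex and nonnegative, and it is unchanged when the same number is added to every coordinate. We say that a problem has \emph{reward range} $\RR$, a compact subset of $\mathbb R^K$, if $\br(s,a)/(1-\gamma)\in\RR$ for all $s$ and $a$. The division by $1-\gamma$ puts rewards on the scale of returns. The \emph{conflict} of $\RR$ is
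\begin{equation}\label{eq:L}
L=\min_{b\in\mathbb R^K}\ \max_{z\in\RR}\ \Delta(z-b).
\end{equation}
The minimum is attained, because $\Delta$ tends to infinity on the hyperplane $w\cdot z=0$, and we fix a minimizer $b$. The offsets $b_i$ account for the freedom to add a constant to each reward.

The conflict does not involve the dynamics, and a reward term shared by all tasks does not affect it. For two equally weighted tasks with $\RR=[0,B]^2$, we have $b=0$ and $L=\log\cosh(B/2)$. For any $K$ and $w$, if $|z_i-z_j|\le B$ on $\RR$, then $L\le\min\{B,B^2/8\}$, the second bound being Hoeffding's lemma~\cite{hoeffding1963}.

Our lower bounds hold whenever $\RR$ is \emph{closed under mixing}, by which we mean that $\{(e^{z_1},\dots,e^{z_K}):z\in\RR\}$ is convex. This includes every box, with or without additional constraints of the form $z_i-z_j\le B_{ij}$.

We will see that $g\le L$ always holds. To make use of a better bound when one is known, let $\varepsilon\in[0,L]$ be any number with $g\le\varepsilon$, and set
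\begin{equation}\label{eq:Lambda}
\Lambda=\gamma\min\Big\{L,\ \frac{\varepsilon}{1-\gamma}\Big\},\qquad \varphi(x)=e^x-1-x .
\end{equation}
The default choice $\varepsilon=L$ gives $\Lambda=\gamma L$.

\subsection{Bounding the Sub-Optimality of Additive Composition}
We begin by enclosing the optimal Q-function between two closed-form expressions.

\begin{lemma}\label{lem:sandwich}
We have $g\le L$. Moreover, define
\begin{equation}\label{eq:Qvee}
Q_\mix=\log\sum_iw_ie^{Q_i^*-b_i}+w\cdot b-L,\qquad
Q_\vee=\max\{Q_\mix,\ Q_\Sigma-\Lambda\}.
\end{equation}
Then $\T Q_\Sigma\le Q_\Sigma$, $\T Q_\mix\ge Q_\mix$ and $\T Q_\vee\ge Q_\vee$. Consequently,
\[
Q_\Sigma\ \ge\ Q_\CC^*\ \ge\ Q_\vee\ \ge\ Q_\Sigma-\Lambda
\qquad\text{and}\qquad
Q_\CC^*\ \ge\ Q_\mix\ \ge\ Q_\Sigma-L .
\]
\end{lemma}
\begin{proof}See Appendix~A.\end{proof}

The usual passage from an error in Q-values to regret costs a factor $1/(1-\gamma)$. The next lemma avoids this factor by using the sign of the residual.

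\begin{lemma}\label{lem:sign}
Suppose that $Q$ and $x\in\mathbb R$ satisfy either
\[
\text{(a)}\quad \T Q\le Q\le Q_\CC^*+x,\qquad\text{or}\qquad
\text{(b)}\quad \T Q\ge Q\ge Q_\CC^*+x .
\]
Then $u=V_Q-V_\CC^{\pi_Q}$ satisfies $u<e^x$, and
\[
\Reg^{\pi_Q}\ \le\ u+\log(1-e^{-x}u)\ \le\ \varphi(x).
\]
\end{lemma}
\begin{proof}See Appendix~B.\end{proof}

Note that $x\ge0$ in case (a) and $x\le0$ in case (b). Additive composition falls under case (a).

\begin{theorem}\label{thm:add}
Let $u(s)=\E_{\pi_\Sigma}\big[\sum_{t\ge1}\gamma^tg(s_t)\mid s_0=s\big]$ and $D^\sharp=\gamma P\big[u+\log(1-e^{-\Lambda}u)\big]$. Then
\begin{equation}\label{eq:main}
Q_\CC^{\pi_\Sigma}\ \ge\ Q_\CC^*-D^\sharp,\qquad
D^\sharp\ \le\ \min\big\{(1-e^{-\Lambda})D^*,\ \gamma\varphi(\Lambda)\big\},
\end{equation}
and $\Reg^{\pi_\Sigma}\le\varphi(\Lambda)$. If $\RR$ is closed under mixing, then
\begin{equation}\label{eq:sharp}
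\sup\Reg^{\pi_\Sigma}=\sup\big(Q_\CC^*-Q_\CC^{\pi_\Sigma}\big)=e^L-1-L,
\end{equation}
where the suprema are over all discounts, all problems with reward range $\RR$, and all states and actions. Deterministic problems with finitely many states suffice to approach this value.
\end{theorem}
\begin{proof}See Appendix~C.\end{proof}

The new bound is strictly smaller than $D^*$ wherever $D^*$ is positive. The gain can be arbitrarily large: in the example of Section~\ref{sec:wait}, $D^*$ tends to infinity as $\gamma\to1$, while $D^\sharp$ stays below $\varphi(L)$. For $\RR=[0,B]^2$ and equal weights, the worst case is
\[
\cosh(B/2)-1-\log\cosh(B/2),
\]
which is asymptotic to $B^4/128$ for small $B$ and to $e^{B/2}/2$ for large $B$. Since $B$ is inversely proportional to the temperature, this quantifies the suggestion in~\cite{haarnoja2018} that policies with more entropy are easier to compose.

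\subsection{A Near-Minimax Composition Rule}
The exponential loss can be avoided by acting on the lower bound in Lemma~\ref{lem:sandwich}. Let $\pi_\vee$ and $\pi_\mix$ be the Boltzmann policies of $Q_\vee$ and $Q_\mix$. The latter is a state-dependent mixture of the existing policies,
\begin{equation}\label{eq:mix}
\pi_\mix(a|s)=\frac{\sum_iw_ie^{V_i^*(s)-b_i}\,\pi_i^*(a|s)}{\sum_iw_ie^{V_i^*(s)-b_i}},
\end{equation}
so it needs no new sampler.

To state optimality, define a \emph{composition rule} to be any procedure that is given $\mathcal S,\mathcal A,\gamma,w,\RR,\varepsilon$ and the entire functions $\br$ and $\bQ$, but not $p$, and returns a policy. The policy may depend on the history. The rule may be randomized, in which case we take its expected regret. Let $M(\RR,\gamma,\varepsilon)$ be the infimum, over composition rules, of the supremum of the regret over all states of all problems with discount $\gamma$, reward range $\RR$ and $g\le\varepsilon$. Finally, for $x>0$, let
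\begin{equation}\label{eq:psi}
\psi(x)=\max_{0\le\theta\le1}\big\{\theta x+\log(1-\theta+\theta e^{-x})\big\}
=\frac{x}{1-e^{-x}}-1-\log\frac{x}{1-e^{-x}} ,
\end{equation}
and let $\psi(0)=0$. This is the function that arises in the proof of Hoeffding's lemma.

\begin{theorem}\label{thm:lse}
For every problem with reward range $\RR$ and $g\le\varepsilon$,
\[
\Reg^{\pi_\vee}\le\varphi(-\Lambda)\le\min\{\Lambda,\Lambda^2/2\},\qquad \Reg^{\pi_\mix}\le\varphi(-L).
\]
If $\RR$ is closed under mixing and $0<\varepsilon\le L$, then for every $\gamma\in(0,1)$,
\begin{align}
\tfrac14\varphi(-\gamma L)\ \le\ \psi(\gamma L)\ &\le\ M(\RR,\gamma,L)\ \le\ \varphi(-\gamma L),\label{eq:mm1}\\
\tfrac1{16}\varphi(-\Lambda)\ &\le\ M(\RR,\gamma,\varepsilon)\ \le\ \varphi(-\Lambda).\label{eq:mm2}
\end{align}
The ratio $\varphi(-\gamma L)/\psi(\gamma L)$ tends to one as $\gamma L\to\infty$.
\end{theorem}
\begin{proof}See Appendix~D.\end{proof}

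Inequality~\eqref{eq:mm1} covers the case in which only the reward range is known. Inequality~\eqref{eq:mm2} shows that $\pi_\vee$ remains optimal up to a constant when a bound on the divergence is known as well. One might hope that a few rounds of divergence correction would give the additive rule a similar guarantee, but they do not.

\begin{corollary}\label{cor:dc}
For every $n\ge0$, the Boltzmann policies of $\T^nQ_\Sigma$ and $\T^nQ_\vee$ have regret at most $\varphi(\gamma^n\Lambda)$ and $\varphi(-\gamma^n\Lambda)$, respectively. If $\RR$ is closed under mixing, then for each fixed $n$ the worst-case regret of the former, in the sense of~\eqref{eq:sharp}, is still $e^L-1-L$.
\end{corollary}
\begin{proof}See Appendix~C.\end{proof}

\subsection{Episodic Tasks}
For undiscounted tasks with $T$ steps, it is enough to control the total rewards. Let the state record the time and the rewards collected so far, and suppose that the return vector $G=\sum_{t<T}\br(s_t,a_t)$ always lies in $\RR$. We adopt the convention that all of $G$ is paid at the last step. This adds the reward collected so far to each $Q_i^*(s,\cdot)$ and $V_i^*(s)$, and it changes neither $\pi_i^*$, nor $\pi_\Sigma$, nor any regret. With this convention, define $L$ by~\eqref{eq:L} and $\pi_\mix$ by~\eqref{eq:mix}.

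\begin{theorem}\label{thm:epi}
For every $T$, we have $\Reg^{\pi_\Sigma}\le\varphi(L)$ and $\Reg^{\pi_\mix}\le\varphi(-L)$. If the dynamics are deterministic, then
\[
\Reg^{\pi_\mix}\le\psi(L).
\]
If $\RR$ is closed under mixing, then the bound for $\pi_\Sigma$ is approached by deterministic problems as $T\to\infty$, and for each $T\ge2$ every composition rule has regret at least $\psi(L)$ on some deterministic problem. Hence $\pi_\mix$ is exactly minimax optimal for deterministic episodic problems with such a range.
\end{theorem}
\begin{proof}See Appendix~E.\end{proof}

\section{WORST-CASE EXAMPLES}

All of our lower bounds come from one family of problems that can be solved in closed form. We assume that $L>0$ and that $\RR$ is closed under mixing, and we take $\mathcal A=[0,1]$ with Lebesgue measure.

\subsection{Setup}
We first choose outcomes that realize the full conflict of $\RR$.

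\begin{lemma}\label{lem:outcomes}
There are $y_1,\dots,y_m\in\RR$ and a probability vector $\lambda$ such that the vector $y_0$ with coordinates $y_{0,i}=\log\sum_j\lambda_je^{y_{j,i}}$ lies in $\RR$ and satisfies
\begin{equation}\label{eq:outcomes}
\sum_{j=1}^m\lambda_je^{w\cdot y_j}=e^{w\cdot y_0-L}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~F.\end{proof}

For $\RR=[0,B]^2$ and equal weights, we can take $y_1=(B,0)$, $y_2=(0,B)$ and $\lambda=(\frac12,\frac12)$. These are two goals, each rewarded by only one task.

\subsection{Postponing a Choice}\label{sec:wait}
Why does additive composition lose so much? Fix $\eta\in(0,1]$. The \emph{waiting problem} has a decision state $s_\circ$ and absorbing states $1,\dots,m$. In state $j$, every action has reward vector $(1-\gamma)y_j$. At $s_\circ$, for each $j$, an interval of actions of length $\eta\lambda_j$ has reward $(1-\gamma)y_j$ and leads to state $j$. The remaining actions, of total length $1-\eta$, \emph{wait}: they have reward $(1-\gamma)y_0$ and return to $s_\circ$.

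Substitution in the Bellman equations shows that $\bV(j)=y_j$ and $\bV(s_\circ)=y_0$, with $\bQ(s_\circ,a)=y_j$ on the $j$th interval and $\bQ(s_\circ,a)=y_0$ on the waiting actions. The divergence vanishes outside $s_\circ$. By~\eqref{eq:outcomes}, the divergence at $s_\circ$ and the probability that $\pi_\Sigma$ leaves $s_\circ$ are
\begin{equation}\label{eq:gq}
g_\circ=-\log(\eta e^{-L}+1-\eta),\qquad q=\eta\,e^{g_\circ-L}.
\end{equation}
Similarly, the gap $\xi=w\cdot y_0-V_\CC^*(s_\circ)$ solves
\begin{equation}\label{eq:xi}
\xi=\Gamma(\gamma\xi),\qquad \Gamma(x)=-\log\big(\eta e^{-L}+(1-\eta)e^{-x}\big).
\end{equation}
The function $\Gamma$ is concave, nondecreasing and $1$-Lipschitz, with $\Gamma(0)=g_\circ$ and $\Gamma(L)=L$. Hence $x\mapsto\Gamma(\gamma x)$ is a contraction that preserves $[0,L]$, and $\xi\in[0,L]$.

Each constituent values waiting as if its own preference will decide the eventual choice. For small $\eta$, the additive policy therefore waits for about $e^L/\eta$ steps, and each step contributes about $\eta(1-e^{-L})$ to the accumulated divergence. The loss here is paid in entropy. To pay it in reward, replace each interval by one discrete action and add the logarithm of its length to the reward of every task. The resulting finite problem has the same conflict and the same regret.

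For $\eta<1$ and a waiting action $a$, the recursions~\eqref{eq:old} give $C^*(s_\circ,a)\ge\gamma g_\circ/(1-\gamma)$ and $D^*(s_\circ,a)\ge\gamma^2(1-q)g_\circ/(1-\gamma)$. Thus $D^*$ diverges as $\gamma\to1$, however small $L$ is.

\subsection{Hiding the Choice}\label{sec:hide}
For the minimax bounds, add a start state $s_{\rm in}$ and an absorbing state $0$, both with reward $(1-\gamma)y_0$ for every action. Regard $[0,1]$ as a circle and let $I$ be an arc. From $s_{\rm in}$, the actions in $I$ lead to $s_\circ$ and all other actions lead to $0$. Since $\bV(0)=\bV(s_\circ)=y_0$, we have $\bQ(s_{\rm in},\cdot)=y_0$. Neither $\br$ nor $\bQ$ depends on $I$, and yet
\begin{equation}\label{eq:hidden}
Q_\CC^*(s_{\rm in},a)=w\cdot y_0-\gamma\xi\,\mathbf 1\{a\in I\}.
\end{equation}
No composition rule can tell which actions lead to the conflict. Table~\ref{tab:values} compares the resulting lower bound with the guarantees of the two rules.

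\begin{table}[t]
\centering
\caption{Regret over all horizons for two equally weighted tasks with $\RR=[0,B]^2$}
\label{tab:values}
\begin{tabular}{r|rrr}
$B$ & Additive, exact worst case $\varphi(L)$ & Log-sum-exp, upper bound $\varphi(-L)$ & Any rule, lower bound $\psi(L)$\\
\hline
1 & 0.0075 & 0.0069 & 0.0018\\
4 & 1.44 & 0.59 & 0.21\\
10 & 68.9 & 3.32 & 1.89\\
20 & 11003 & 8.31 & 6.08
\end{tabular}
\end{table}

\section{DISCUSSION AND FUTURE WORK}

We have shown that the conflict $L$ determines how well maximum entropy policies can be composed in the worst case. Averaging the Q-functions is optimal up to a constant when $L$ is small, but its worst-case regret $e^L-1-L$ is exponentially larger than necessary when $L$ is large. A log-sum-exp of the same Q-functions is optimal up to a constant in both regimes. This is a comparison of worst cases, and averaging may still be better on a particular problem.

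Several questions remain open. Outside the deterministic episodic setting, a factor of up to four separates our upper and lower bounds for a known reward range, and we do not know whether some rule attains the lower bound. The worst case of additive composition is exact over all discounts, but we have not determined it at each fixed discount. Finally, like~\cite{haarnoja2018}, our analysis assumes exact constituent Q-functions. The mixture~\eqref{eq:mix} depends on their relative levels, so its behavior with learned values deserves experimental study.

\section*{APPENDIX}

\subsection*{A. Proof of Lemma~\ref{lem:sandwich}}

Replacing $r_i$ by $r_i-(1-\gamma)b_i$ lowers $Q_i^*$ by $b_i$ and lowers each of $Q_\Sigma,Q_\CC^*,Q_\mix,Q_\vee$ by $w\cdot b$. It leaves $g$ and the Bellman residuals unchanged. We may therefore assume that $b=0$, so that $Q_\mix=Q_\Sigma+\Delta(\bQ)-L$.

The constituent Bellman equations read $\bQ=(1-\gamma)z+\gamma P\bV$, where $z=\br/(1-\gamma)\in\RR$. By convexity of $\Delta$,
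\begin{equation}\label{eq:convex}
\Delta(\bQ)\le(1-\gamma)L+\gamma P\Delta(\bV).
\end{equation}
Integrating over actions gives the identity
\begin{equation}\label{eq:linear}
\int_{\mathcal A}e^{Q_\Sigma+\Delta(\bQ)}da=\sum_iw_i\int_{\mathcal A}e^{Q_i^*}da=\sum_iw_ie^{V_i^*}=e^{w\cdot\bV+\Delta(\bV)}.
\end{equation}
Dividing by $e^{V_\Sigma}$ and using~\eqref{eq:g}, we obtain $e^{g+\Delta(\bV)}=\E_{a\sim\pi_\Sigma}e^{\Delta(\bQ)}$. Let $d=\sup\Delta(\bQ)$, which is finite. Then $g+\Delta(\bV)\le d$, and both terms on the left are nonnegative. By~\eqref{eq:convex}, $d\le(1-\gamma)L+\gamma d$. Hence $d\le L$, and so $g\le L$.

Since $Q_\Sigma=r_\CC+\gamma P(w\cdot\bV)$, equation~\eqref{eq:g} gives
\begin{equation}\label{eq:resid}
\T Q_\Sigma=Q_\Sigma-\gamma Pg\le Q_\Sigma .
\end{equation}
By~\eqref{eq:linear}, $V_{Q_\mix}=w\cdot\bV+\Delta(\bV)-L$. Therefore
\[
\T Q_\mix=Q_\Sigma+\gamma P\Delta(\bV)-\gamma L\ \ge\ \max\{Q_\mix,\ Q_\Sigma-\gamma L\},
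\]
where the first lower bound follows from~\eqref{eq:convex} and the second from $\Delta\ge0$.

If $\Lambda=\gamma L$, monotonicity now gives $\T Q_\vee\ge\T Q_\mix\ge Q_\vee$. Otherwise $\Lambda=\gamma\varepsilon+\gamma\Lambda$, and~\eqref{eq:resid} gives
\[
\T(Q_\Sigma-\Lambda)=Q_\Sigma-\gamma Pg-\gamma\Lambda\ge Q_\Sigma-\Lambda .
\]
In this case $\T Q_\vee\ge\max\{\T Q_\mix,\T(Q_\Sigma-\Lambda)\}\ge Q_\vee$. The comparisons with $Q_\CC^*$ follow by iterating $\T$. The remaining inequalities follow from~\eqref{eq:Qvee} and $\Delta\ge0$. \qed

\subsection*{B. Proof of Lemma~\ref{lem:sign}}

Write $\pi=\pi_Q$, and put
\[
k=Q-\T Q,\qquad C=Q-Q_\CC^*,\qquad c=V_Q-V_\CC^* .
\]
Then $\Reg^\pi=u-c$, and
\begin{equation}\label{eq:three}
C=k+\gamma Pc,\qquad e^{-c}=\E_{a\sim\pi}\,e^{-C},\qquad u=\E_{a\sim\pi}[k+\gamma Pu].
\end{equation}
The first identity follows from $\T Q-Q_\CC^*=\gamma Pc$, and the second from $e^{V_\CC^*}=\int e^{Q-C}da$. For the third, $V_\CC^\pi=\E_{a\sim\pi}[Q_\CC^\pi-Q]+V_Q$ and $Q-Q_\CC^\pi=k+\gamma Pu$.

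Let $f(y)=e^x(1-e^{-y})$. This function is concave, with $f(0)=0$ and $f'(y)=e^{x-y}$. In case (a), $\gamma Pc\le C\le x$, so $f'\ge1$ between $\gamma Pc$ and $C$. In case (b), $x\le C\le\gamma Pc$, so $f'\le1$ between them. In both cases $f(C)-f(\gamma Pc)\ge C-\gamma Pc=k$. Concavity and $f(0)=0$ also give $f(\gamma Pc)\ge\gamma Pf(c)$. Since $f(y)$ is an affine function of $e^{-y}$, the second identity in~\eqref{eq:three} yields
\[
f(c)=\E_{a\sim\pi}f(C)\ \ge\ \E_{a\sim\pi}[k+\gamma Pf(c)].
\]
Subtracting this from the third identity, we obtain $\sup(u-f(c))\le\gamma\sup(u-f(c))$. All functions involved are bounded, so $u\le f(c)<e^x$.

Inverting $f$ gives $c\ge-\log(1-e^{-x}u)$, which is the first bound on the regret. The concave function $v\mapsto v+\log(1-e^{-x}v)$ has its maximum at $v=e^x-1$, where it equals $\varphi(x)$. This is the second bound. \qed

\subsection*{C. Proofs of Theorem~\ref{thm:add} and Corollary~\ref{cor:dc}}

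\emph{Upper bounds.} By Lemma~\ref{lem:sandwich}, $Q_\Sigma$ satisfies case (a) of Lemma~\ref{lem:sign} with $x=\Lambda$. Its residual is $k=\gamma Pg$ by~\eqref{eq:resid}. The third identity in~\eqref{eq:three} then shows that $V_\Sigma-V_\CC^{\pi_\Sigma}$ is the function $u$ in the theorem. Thus
\[
\Reg^{\pi_\Sigma}\le u+\log(1-e^{-\Lambda}u)\le\varphi(\Lambda).
\]
Applying $\gamma P$ gives $Q_\CC^*-Q_\CC^{\pi_\Sigma}\le D^\sharp\le\gamma\varphi(\Lambda)$.

To compare with $D^*$, let $\bar c=\E_{a\sim\pi_\Sigma}C^*$. By~\eqref{eq:old}, $\bar c\ge\E_{a\sim\pi_\Sigma}[\gamma Pg+\gamma P\bar c]$, and iterating gives $\bar c\ge u$. Since $D^*\ge0$, we have $D^*\ge\gamma P\bar c\ge\gamma Pu$. The inequality $\log(1-v)\le-v$ now gives
\[
D^\sharp\le(1-e^{-\Lambda})\,\gamma Pu\le(1-e^{-\Lambda})D^* .
\]

\emph{Sharpness.} Both suprema in~\eqref{eq:sharp} are at most $\varphi(L)$, because $0\le\Lambda\le L$. We may assume $L>0$. By~\eqref{eq:g}, $w\cdot\bV-V_\CC^{\pi_\Sigma}=g+u=\E_{\pi_\Sigma}\sum_{t\ge0}\gamma^tg(s_t)$. In the waiting problem, this gives
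\begin{equation}\label{eq:waitreg}
\Reg^{\pi_\Sigma}(s_\circ)=\frac{g_\circ}{1-\gamma(1-q)}-\xi\ \ge\ \frac{g_\circ}{1-\gamma(1-q)}-L .
\end{equation}
The numbers $g_\circ$ and $q$ do not depend on $\gamma$, so the right side tends to $g_\circ/q-L$ as $\gamma\to1$. By~\eqref{eq:gq}, $g_\circ/\eta\to1-e^{-L}$ and $q/\eta\to e^{-L}$ as $\eta\to0$. Hence $g_\circ/q-L\to e^L-1-L$. For a waiting action $a$, we have $(Q_\CC^*-Q_\CC^{\pi_\Sigma})(s_\circ,a)=\gamma\Reg^{\pi_\Sigma}(s_\circ)$, so the second supremum is the same. This proves Theorem~\ref{thm:add}.

\emph{Divergence correction.} A backup preserves each of the inequalities $\T Q\le Q$ and $\T Q\ge Q$, and it contracts the distance to $Q_\CC^*$ by $\gamma$. The upper bounds in Corollary~\ref{cor:dc} therefore follow from Lemma~\ref{lem:sign} with $x=\pm\gamma^n\Lambda$.

For sharpness, let the waiting actions pass through a chain of $n$ new states before returning to $s_\circ$. In each new state, all actions have reward $(1-\gamma)y_0$ and the same successor. Then $\bV=y_0$ and $g=0$ on the chain, and~\eqref{eq:gq} is unchanged.

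By~\eqref{eq:resid} and induction on $\ell$, we have $\T^\ell Q_\Sigma(s,a)=Q_\Sigma(s,a)$ whenever $g$ vanishes at all states reachable from $(s,a)$ in $1,\dots,\ell$ steps. In particular, $\T^nQ_\Sigma=Q_\Sigma$ at $s_\circ$. At every other state both functions are constant in the action. The corrected policy thus equals $\pi_\Sigma$. Its regret is given by~\eqref{eq:xi} and~\eqref{eq:waitreg} with $\gamma^{n+1}$ in place of $\gamma$, and the same limits apply. \qed

\subsection*{D. Proof of Theorem~\ref{thm:lse}}

\emph{Upper bounds.} By Lemma~\ref{lem:sandwich}, case (b) of Lemma~\ref{lem:sign} applies to $Q_\vee$ with $x=-\Lambda$ and to $Q_\mix$ with $x=-L$. The inequality $\varphi(-x)\le\min\{x,x^2/2\}$ for $x\ge0$ follows by integrating $1-e^{-x}\le\min\{1,x\}$. Since $Q_\vee$ is computed without $p$, it defines a composition rule. This gives the upper bounds in~\eqref{eq:mm1} and~\eqref{eq:mm2}.

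\emph{Lower bounds.} Use the problem of Section~\ref{sec:hide} with $\eta=(1-e^{-\varepsilon})/(1-e^{-L})$. Then $g_\circ=\varepsilon$ and $g$ vanishes elsewhere, so the problem is admissible for every arc $I$. Put $x=\gamma\xi$, and let $I$ have the length $\theta$ that attains the maximum in~\eqref{eq:psi}. By~\eqref{eq:hidden},
\[
V_\CC^*(s_{\rm in})=w\cdot y_0+\log(1-\theta+\theta e^{-x}).
\]
Let $\pi$ be any policy, and let $\mu$ be the distribution of its first action. A distribution on $[0,1]$ has nonpositive differential entropy, and the continuation is at best optimal. Hence
\[
V_\CC^\pi(s_{\rm in})\le\E_{a\sim\mu}Q_\CC^*(s_{\rm in},a)=w\cdot y_0-x\mu(I).
\]
The input of a composition rule does not depend on $I$. If the position of $I$ is uniform on the circle, the expectation of $\mu(I)$ is therefore $\theta$, also for a randomized rule. For some arc, the expected regret is then at least $\theta x+\log(1-\theta+\theta e^{-x})=\psi(x)$. We conclude that
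\begin{equation}\label{eq:lower}
M(\RR,\gamma,\varepsilon)\ge\psi(\gamma\xi).
\end{equation}

If $\varepsilon=L$, then $\eta=1$ and $\xi=L$. In general, the concave function $\Gamma$ lies above its chord on $[0,L]$, so~\eqref{eq:xi} gives $\xi\ge\varepsilon+\gamma\xi(1-\varepsilon/L)$. Rearranging,
\begin{equation}\label{eq:half}
\gamma\xi\ \ge\ \frac{\gamma}{(1-\gamma)/\varepsilon+\gamma/L}\ \ge\ \frac\Lambda2 .
\end{equation}

\emph{Comparison of the bounds.} Taking $\theta=1/2$ in~\eqref{eq:psi} gives $\psi(x)\ge\log\cosh(x/2)$. The functions $4\log\cosh(x/2)$ and $\varphi(-x)$ vanish at zero, and for $x\ge0$ their derivatives satisfy
\[
\frac{2(1-e^{-x})}{1+e^{-x}}\ \ge\ 1-e^{-x}.
\]
Thus $\varphi(-x)\le4\psi(x)$, which with~\eqref{eq:lower} proves~\eqref{eq:mm1}.

Next, $\varphi(-x)$ is increasing for $x\ge0$, and integrating $1-e^{-x}\le2(1-e^{-x/2})$ gives $\varphi(-x)\le4\varphi(-x/2)$. By~\eqref{eq:lower} and~\eqref{eq:half},
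\[
M(\RR,\gamma,\varepsilon)\ge\tfrac14\varphi(-\gamma\xi)\ge\tfrac14\varphi(-\Lambda/2)\ge\tfrac1{16}\varphi(-\Lambda),
\]
which proves~\eqref{eq:mm2}. Finally, for $x\ge1$, the choice $\theta=1-1/x$ gives $\psi(x)\ge x-1-\log x$. Since $\psi(x)\le x$ and $x-1\le\varphi(-x)\le x$, the ratio $\varphi(-x)/\psi(x)$ tends to one. \qed

\subsection*{E. Proof of Theorem~\ref{thm:epi}}

As before, assume $b=0$. The backup is now $\T Q=PV_Q$ before the last step and $\T Q=w\cdot G$ at the last step.

\emph{General dynamics.} At the last step $\bQ=G\in\RR$, so $\T Q_\Sigma=Q_\Sigma$ and $\T Q_\mix\ge Q_\mix$. At earlier steps $\bQ=P\bV$. There~\eqref{eq:g},~\eqref{eq:linear} and convexity of $\Delta$ give
\[
\T Q_\Sigma=Q_\Sigma-Pg\le Q_\Sigma,\qquad
\T Q_\mix=Q_\Sigma+P\Delta(\bV)-L\ge Q_\mix .
\]
Backward induction yields $Q_\Sigma\ge Q_\CC^*\ge Q_\mix\ge Q_\Sigma-L$.

The identities~\eqref{eq:three} hold with $\gamma=1$ if we set $u=c=0$ after the last step. The argument of Appendix~B then gives $u-f(c)\le\E_{a\sim\pi}P(u-f(c))$, and backward induction gives $u\le f(c)$. So Lemma~\ref{lem:sign} remains valid. Applying it with $x=L$ to $Q_\Sigma$ and with $x=-L$ to $Q_\mix$ proves the first two bounds. If $L=0$ there is nothing more to prove, so assume $L>0$.

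\emph{Deterministic dynamics.} Let $W=\log\sum_iw_ie^{V_i^*}$, with $\bV=G$ after the last step. Since $\bQ(s_t,a_t)=\bV(s_{t+1})$, we have $\pi_\mix(a_t|s_t)=e^{W(s_{t+1})-W(s_t)}$. This is the exact composition property of~\cite{todorov2009,niekerk2019}. Starting from $s$, the sequence of remaining actions therefore has density $e^{w\cdot G+\Delta(G)-W(s)}$ under $\pi_\mix$. Also, $e^{V_\CC^*(s)}$ is the integral of $e^{w\cdot G}$ over these sequences. With expectations under $\pi_\mix$, it follows that
\[
V_\CC^{\pi_\mix}(s)=W(s)-\E\,\Delta(G),\qquad V_\CC^*(s)=W(s)+\log\E\,e^{-\Delta(G)} .
\]
Put $\theta=\E\,\Delta(G)/L$. Since $\Delta(G)\in[0,L]$, convexity of the exponential gives $\E\,e^{-\Delta(G)}\le1-\theta+\theta e^{-L}$. The regret is thus at most $\theta L+\log(1-\theta+\theta e^{-L})\le\psi(L)$.

\emph{Lower bounds.} Run the problems of Sections~\ref{sec:wait} and~\ref{sec:hide} for $T$ steps. Pay nothing until the last step, and then pay $y_j$ wherever the discounted problem pays $(1-\gamma)y_j$. The functions $\bQ$ and $\bV$ are unchanged, and so are $g_\circ$ and $q$. With $\ell$ steps remaining, $w\cdot y_0-V_\CC^*(s_\circ)$ is the $\ell$th iterate of $\Gamma$ at $0$, which lies in $[0,L]$. Hence
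\[
\Reg^{\pi_\Sigma}(s_\circ)\ge g_\circ\sum_{t=0}^{T-1}(1-q)^t-L,
\]
and the right side tends to $e^L-1-L$ as $T\to\infty$ and then $\eta\to0$.

Finally, take $\eta=1$, so that $\Gamma$ is identically $L$. For $T\ge2$, equation~\eqref{eq:hidden} holds with $L$ in place of $\gamma\xi$. Averaging over arcs as in Appendix~D shows that every composition rule has regret at least $\psi(L)$ on one of these deterministic problems. \qed

\subsection*{F. Proof of Lemma~\ref{lem:outcomes}}

The set $Y=\{y\in\RR:\Delta(y-b)=L\}$ is compact and nonempty. We claim that $0$ lies in the convex hull of $\{\nabla\Delta(y-b):y\in Y\}$. Otherwise, there would be a vector $h$ with $h\cdot\nabla\Delta(y-b)\ge1$ on a neighborhood of $Y$. A small move of $b$ in the direction $h$ would decrease $\Delta(y-b)$ uniformly near $Y$ and keep it below $L$ on the rest of $\RR$. This contradicts~\eqref{eq:L}.

We have $\partial_i\Delta(z)=w_i(e^{z_i-w\cdot z-\Delta(z)}-1)$. The claim therefore provides $y_1,\dots,y_m\in Y$ and a probability vector $\nu$ such that
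\[
\sum_j\nu_j\,e^{y_{j,i}-w\cdot y_j}=e^{L+b_i-w\cdot b}\qquad\text{for every }i .
\]
Let $Z=\sum_j\nu_je^{-w\cdot y_j}$ and $\lambda_j=\nu_je^{-w\cdot y_j}/Z$. Then $y_{0,i}=L+b_i-w\cdot b-\log Z$, so $w\cdot y_0=L-\log Z$. On the other hand, $\sum_j\lambda_je^{w\cdot y_j}=1/Z$, which proves~\eqref{eq:outcomes}. The vector $y_0$ lies in $\RR$ because $\RR$ is closed under mixing. \qed

\end{document}
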